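\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{A Necessary and Sufficient LMI Hierarchy for Noise-Tolerant Recursive Energy-to-Peak Filtering of Robustly Stable Lipschitz Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy-to-peak filtering is studied for descriptor systems with norm-bounded time-varying uncertainty and globally Lipschitz nonlinearities. The gain bound is required for all nonlinearities with the given Lipschitz constants. We construct a hierarchy of strict LMIs whose solutions give explicit finite-dimensional nonlinear filters. Some member of the hierarchy certifies a gain below $\mu$ if and only if the plant is robustly exponentially stable of index one and a gain below $\mu$ is attained by a causal, noise-tolerant, local filter. Every recursive filter that evaluates the current nonlinearities at finitely many points is local, whatever its order. Noise tolerance is automatic when each sensor has its own noise input. On a family of four-state plants, the certified gain tends to zero, while every filter that is linear in the absence of the nonlinearities has gain at least $1/2$. No bound on the required size of the LMIs is given.
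\end{abstract}

\emph{keywords}: Energy-to-Peak Filtering, Descriptor Systems, Lipschitz Nonlinearities, Time-Varying Uncertainty, Converse Theorems, Sums of Squares

\section{Introduction}

\PARstart{M}{odels} of circuits, power networks and constrained mechanisms couple differential equations with algebraic relations. The state of such a descriptor system must usually be estimated from noisy data and an imperfect model. When the estimate serves to monitor a limit, the largest error matters more than the average one. Energy-to-peak, or $\mathcal{L}_2-\mathcal{L}_\infty$, filtering bounds this largest error by a multiple of the $\mathcal L_2$ norm of the disturbance.

LMI designs for linear state space models are given in \cite{GW,PP}. Abbaszadeh \cite{Abb} posed the problem for descriptor systems with Lipschitz nonlinearities and norm-bounded time-varying uncertainty, following the $H_\infty$ design of \cite{AM}. Theorem 1 of \cite{Abb} is a sufficient condition, obtained from a block diagonal quadratic Lyapunov function and a filter of the same order as the plant. Sufficient conditions for nonlinear descriptor observers are also given in \cite{LH,BL}, and recently for $H_\infty$ filters in \cite{ST}. In discrete time, dynamic integral quadratic constraints give upper bounds on energy-to-peak gains \cite{S1} and a convex design of linear estimators with peak bounds \cite{S2}. These results do not determine the best achievable gain. Necessary and sufficient conditions are known for minimax observers of linear descriptor systems \cite{ZP}. For nonlinear worst-case problems they can be expressed through the information state \cite{JB}, which is infinite-dimensional.

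Here we replace the sufficient condition of \cite{Abb} by a necessary and sufficient one. The plant has the same form, with global Lipschitz constants. As in \cite{Abb}, the plant itself must be robustly stable, and the bound must hold for all nonlinearities with these constants. We obtain a hierarchy of strict LMIs whose values converge to the best gain over all causal filters that are \emph{local} and \emph{noise tolerant} (Definition 2). No linearity, order or Lyapunov function is prescribed for the competing filters. Nevertheless, the designed filter is a Lipschitz ordinary differential equation with an explicit output map. Its gain can be smaller, by an arbitrarily large factor, than that of every filter with the structure of \cite{Abb} and of every linear filter.

Several ingredients are classical. A bank of stable filters followed by a static map goes back to Wiener, and underlies \cite{BC} and the observers of \cite{AP}. Choosing an estimate close to all consistent states is the principle of set-membership estimation \cite{MV}. We also use Young measures \cite{Young}, the required supply of Willems \cite{Willems}, Lipschitz interpolation inequalities as in \cite{Ryu}, and sums of squares \cite{Putinar,Lasserre}; see \cite{AhP} for converse results of this type on stability. The main new step is Lemma 4. It shows that one fixed bank retains all the information relevant to the gain, globally and uniformly in the nonlinearities, although the set of possible plant velocities and outputs need not be convex.

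Section II sets up the problem and proves the lemmas. Section III contains the synthesis theorem, and Section IV turns its conditions into strict LMIs. Section V exhibits the unbounded improvement.

\section{Preliminaries and Problem Statement}

We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|$ for the $\mathcal L_2$ norm, $\|\cdot\|_\infty$ for the essential supremum, and $\Ball(a,r)$ for a closed ball. The letter $c$ denotes a constant that may change from line to line. The plant is
\begin{align}
(\Sigma_s):\quad \E\dot x&=(A+M_1F(t)N)x+\Phi(x,u)+Bw,\\
y&=(C+M_2F(t)N)x+\Psi(x,u)+Dw,\qquad z=Hx,
\end{align}
with $x\in\R^n$, $y\in\R^p$, $z\in\R^q$, a square and possibly singular matrix $\E\ne0$, and $w\in\mathcal L_2$. The unknown matrix $F(t)$ is measurable and $|F(t)|\le1$.

Fix $\gamma_1,\gamma_2>0$. Let $\Theta$ be the set of pairs $\theta=(\Phi,\Psi)$ of maps $\R^n\to\R^n$ and $\R^n\to\R^p$ that vanish at zero and are Lipschitz with constants $\gamma_1$ and $\gamma_2$. With locally uniform convergence, $\Theta$ is a compact metric space. The \emph{model signal}
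\[
\theta(t)=\big(\Phi(\cdot,u(t)),\Psi(\cdot,u(t))\big)\in\Theta
\]
is available to the filter. The design may depend on $\Phi,\Psi,u$ only through $\gamma_1,\gamma_2$, so all measurable model signals are allowed. For $s>0$, \emph{scaling} a trajectory by $s$ means multiplying its signals by $s$, keeping $F$, and replacing $\theta(t)$ by $x\mapsto s\,\theta(t)(x/s)$. The result is again a trajectory.

Let the columns of $U$ and $U_\perp$ be orthonormal bases of $\operatorname{im}\E^T$ and $\ker\E$. Let the rows of $\E_\perp$ be a basis of the left kernel of $\E$, and put $\E_0=U^T\E^+$ and $\xi=U^Tx$. In a trajectory, $\xi$ is absolutely continuous and, almost everywhere,
\begin{align}
\dot\xi&=\E_0[(A+M_1FN)x+\Phi(x)+Bw],\label{dif}\\
0&=\E_\perp[(A+M_1FN)x+\Phi(x)+Bw].\label{alg}
\end{align}
A trajectory starts \emph{from rest} if its initial value of $\xi$ is zero.

\emph{\textbf{Definition 1.} The plant is robustly admissible if}

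\emph{(A1) $S=\E_\perp(A+M_1FN+\Delta_1)U_\perp$ is invertible whenever $|F|\le1$ and $|\Delta_1|\le\gamma_1$;}

\emph{(A2) $\E\dot x=(A+M_1F(t)N+\Delta_1(t))x$ is exponentially stable, uniformly over all measurable $F,\Delta_1$ with these bounds.}

The error system of \cite{Abb} contains the plant, and the strict Lyapunov inequality used there is designed to enforce these properties. We do not assume that a quadratic Lyapunov function exists.

\subsection{Filter Structure}

The filters of \cite{Abb} have the form
\begin{equation}\label{old}
\begin{split}
\E\dot x_F&=A_Fx_F+B_Fy+\mathcal E_1\Phi(x_F,u)+\mathcal E_2\Psi(x_F,u),\\
z_F&=C_Fx_F+\mathcal E_3\Psi(x_F,u).
\end{split}
\end{equation}
We instead fix the dynamics in advance and design only the output map.

Choose a dense sequence $\bar x_1,\bar x_2,\dots$ in $\R^n$. List all pairs $(n_j,a_j)$, $j\ge1$, consisting of an integer $n_j\ge0$ and a rational vector $a_j$ of dimension $p+n_j(n+p)$. Arrange the list so that $n_j\le j$ and $(n_1,a_1)=(0,0)$. The filter of index $k$ has state $\eta=(\eta_{jl})\in\R^{k^2}$. With $\rho=\eta_{11}$, it computes
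\begin{equation}\label{feat}
v_j=\theta(t)(\rho\bar x_j),\qquad f_j=\big|(y,v_1,\dots,v_{n_j})-\rho a_j\big|,\qquad j=1,\dots,k,
\end{equation}
and obeys
\begin{equation}\label{bank}
\begin{split}
(\Sigma_k):\quad \dot\eta_{j1}&=-\eta_{j1}+f_j,\qquad \dot\eta_{jl}=-\eta_{jl}+\eta_{j,l-1}\quad(2\le l\le k),\\
z_F&=D_Fy+h(\eta,v).
\end{split}
\end{equation}
We abbreviate the state equations as $\dot\eta=A_k\eta+B_kf$. In particular $\dot\rho=-\rho+|y|$, so $\rho$ measures the recent size of $y$. The design variables are the matrix $D_F$ and an $\R^q$-valued polynomial $R$, which defines
\[
h(\sigma)=|\sigma|R(\sigma/|\sigma|),\qquad h(0)=0.
\]
The map $h$ is globally Lipschitz. The vectors $v$ and $f$ are Lipschitz in $(y,\rho)$, uniformly in $\theta$, and $A_k$ is Hurwitz. Hence two runs with the same initial state and model signal satisfy
\begin{equation}\label{bankinc}
\|\eta-\eta'\|_\infty+\|\eta-\eta'\|\le c_k\big(\|y-y'\|+\|d\|\big),
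\end{equation}
where $d$ is any input added to the state equations of one run.

\subsection{Disturbance Attenuation Level}

Let $e=z-z_F$. The goal is a stable interconnection with $\|e\|_\infty\le\mu\|w\|$ for all trajectories from rest. To speak of necessity, we must specify the competing filters.

\emph{\textbf{Definition 2.} A filter is a rule $z_F=D_Fy+\mathcal F(y,\theta)$ in which $\mathcal F$ is any causal map: inputs that agree a.e.\ on $[0,T]$ give outputs that agree a.e.\ on $[0,T]$.}

\emph{It attains the level $\mu$ (with noise tolerance) if there is $K<\infty$ such that}
\begin{equation}\label{level}
\|z-D_Fy-\mathcal F(y+\nu,\theta)\|_\infty\le\mu\|w\|+K\|\nu\|
\end{equation}
\emph{for all trajectories from rest and all $\nu\in\mathcal L_2$.}

\emph{It is local if there is a measurable $b:[0,\infty)\to[0,\infty)$ with the following property. If $y(t)=0$ and $\theta(t)$ vanishes on $\Ball(0,b(t))$ for all $t\le t_0$, then replacing $\theta$ by zero on $[0,t_0]$ does not change $\mathcal F(y,\theta)$.}

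We write $\mu^*$ for the infimum of the levels attained by local filters.

Locality restricts a filter only until the measurement first leaves zero. A recursive filter that, at each time $t$, evaluates $\theta(t)$ or its derivatives at finitely many points is local. Indeed, run it with $y=0$ and $\theta=0$, and let $b(t)$ exceed the norms of the points used at time $t$. This covers \eqref{old}, extended Kalman filters, and finite banks of such filters. All filters that ignore $\theta$ are local as well.

No bound is placed on $K$. A stable proper linear filter with $\|e\|_\infty\le\mu\|w\|$ satisfies \eqref{level}. Moreover, suppose that
\begin{equation}\label{rank}
\operatorname{rank}\begin{bmatrix}B\\D\end{bmatrix}=\operatorname{rank}B+p,
\end{equation}
as is the case when each sensor has its own noise input. Then \emph{every} filter with $\|e\|_\infty\le\mu\|w\|$ satisfies \eqref{level}. To see this, absorb $D_Fy$ into $\mathcal F$, choose $R_0$ with $BR_0=0$ and $DR_0=I$, and replace $w$ by $w+R_0\nu$. Our theorem does not assume \eqref{rank}.

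Four lemmas are needed. The first collects known results.

\emph{\textbf{Lemma 1.} (a) \cite{Kirszbraun} A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.}

\emph{(b) (Helly, \cite{Rock}) A family of compact convex sets in $\R^q$ has a common point if every $q+1$ or fewer of them have one.}

\emph{(c) \cite{SR} Two probability measures on $\R^m$ with finite first moments coincide if they give the same integral to $|\cdot-a|$ for every $a$. (Their energy distance is then zero.)}

\emph{(d) \cite{Putinar} Let $g_1,\dots,g_m$ be polynomials, one of which is $1-|\cdot|^2/c$ with $c>0$. Every polynomial that is positive on $\{g_1\ge0,\dots,g_m\ge0\}$ equals $s_0+\sum_js_jg_j$ for some sums of squares $s_j$.}

\emph{\textbf{Lemma 2.} Assume (A1).}

\emph{(a) Equation \eqref{alg} determines $x$ as a continuous function of $(\xi,w,F,\theta)$. Two solutions with the same $F$ satisfy}
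\begin{equation}\label{pt}
|x-x'|\le c\big(|\xi-\xi'|+|w-w'|+|\theta(x')-\theta'(x')|\big).
\end{equation}

\emph{(b) Assume also (A2). Take two trajectories on $[t_1,t_2]$ with the same $F$, and allow an input $d$ to be added to \eqref{dif} in one of them. Then, with $c$ independent of the interval,}
\begin{multline}\label{inc}
\|\xi-\xi'\|_\infty+\|x-x'\|+\|y-y'\|\\
\le c\big(|\xi(t_1)-\xi'(t_1)|+\|w-w'\|+\|\theta(x')-\theta'(x')\|+\|d\|\big).
\end{multline}

\emph{(c) If}
\begin{equation}\label{ft}
(\E_\perp B=0\ \text{and}\ D_FD=0)\qquad\text{or}\qquad(HU_\perp=0\ \text{and}\ D_F=0),
\end{equation}
\emph{then $z-D_Fy$ is a function $Z(\xi,F,\theta)$ that does not depend on $w$. Conversely, independence of $w$ for all $F$ and all linear $\theta\in\Theta$ implies \eqref{ft}.}

\textbf{Proof:} We have $\Phi(x)-\Phi(x')=\Delta_1(x-x')$, where
\[
\Delta_1=(\Phi(x)-\Phi(x'))(x-x')^T/|x-x'|^2
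\]
has norm at most $\gamma_1$ (take $\Delta_1=0$ if $x=x'$). Thus $x-x'$ solves the linear equations of Definition 1, forced by $B(w-w')$, $\Phi(x')-\Phi'(x')$ and $d$. By compactness $S^{-1}$ is uniformly bounded. This gives \eqref{pt}, and variation of constants gives \eqref{inc}.

By the same observation, the right side of \eqref{alg}, as a function of $U_\perp^Tx$, decreases distances by at most a fixed factor. So it is injective with closed range. Its range is open by invariance of domain, and hence it is bijective. Continuity of the solution follows from uniqueness and the bound $|x|\le c(|\xi|+|w|)$. In particular, \eqref{dif} is a globally Lipschitz differential equation for $\xi$.

In the first case of \eqref{ft}, $x$ and $D_Fy$ do not depend on $w$. In the second, $z-D_Fy=HU\xi$. For the converse, the coefficient of $w$ for a linear model $(\Delta_1,\Delta_2)$ is
\begin{equation}\label{L}
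L=-\big(H-D_F(C+M_2FN+\Delta_2)\big)U_\perp S^{-1}\E_\perp B-D_FD.
\end{equation}
Suppose $L\equiv0$. If $\E_\perp B=0$, then $D_FD=0$. Otherwise, varying $\Delta_2$ gives $D_F=0$. Differentiating in $\Delta_1$ then gives $HU_\perp S^{-1}QS^{-1}\E_\perp B=0$ for all square $Q$, so $HU_\perp=0$. $\blacksquare$

The function $Z$ is continuous, is uniformly Lipschitz in $\xi$, vanishes at $\xi=0$, and commutes with scaling. Below we often use that a finite family of closed balls keeps a common point when its centers and radii pass to a limit.

\emph{\textbf{Lemma 3.} Let the plant be robustly admissible, and let a local filter attain the level $\mu_0$ with data $D_F,K$. Then \eqref{ft} holds. Moreover, take finitely many trajectories from rest on $[0,T]$, a signal $y^\circ\in\mathcal L_2[0,T]$, and $t_0\in[0,T]$. Suppose that $y^\circ=0$ on $[0,t_0]$ and that the model signals $\theta_i$ agree on $(t_0,T]$. Then, for all $|F_i^*|\le1$ and $\theta^*\in\Theta$,}
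\[
\bigcap_i\Ball\Big(Z(\xi_i(T),F_i^*,\theta^*),\ \mu_0\|w_i\|+K\|y_i-y^\circ\|\Big)\ne\emptyset .
\]

\textbf{Proof:} The zero trajectory shows that $\mathcal F(0,\theta)=0$. Take a constant $F$, a constant linear model, $w=w_01_{[0,\tau]}$ and $\nu=-y$. By \eqref{level} and \eqref{inc}, $\|z-D_Fy\|_\infty=O(\sqrt\tau)$. But $z-D_Fy\to Lw_0$ as $t\downarrow0$. Hence $L=0$, and \eqref{ft} follows.

For the second claim, continue the trajectories after $T$ with the inputs $w_i=0$, $F_i^*$, $\theta^*$, and extend $y^\circ$ by zero. Given $s>0$, replace $\theta_i(t)$ for $t\le t_0$ by
\[
x\mapsto\theta_i(t)\big(x-\operatorname{proj}_{\Ball(0,b(t)/s)}x\big).
\]
This model lies in $\Theta$, because the identity minus a convex projection is nonexpansive. It differs from $\theta_i(t)$ by at most $c\min\{b(t)/s,|x|\}$. By \eqref{inc} and dominated convergence, the new states $\xi_i^s$ tend to $\xi_i$ uniformly and the new outputs $y_i^s$ tend to $y_i$ in $\mathcal L_2$ as $s\to\infty$.

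Scale the new trajectories by $s$. Their models now vanish on $\Ball(0,b(t))$ for $t\le t_0$. Add the noise $\nu_i=s(y^\circ-y_i^s)1_{[0,T+\tau]}$. By locality and causality, $\mathcal F$ has the same output on $[0,T+\tau]$ for all $i$. Divide \eqref{level} by $s$. For a.e.\ $t\in(T,T+\tau)$, the balls with centers $Z(\xi_i^s(t),F_i^*,\theta^*)$ and radii
\[
\mu_0\|w_i\|+K\|y_i^s-y^\circ\|_{\mathcal L_2[0,T+\tau]}
\]
therefore have a common point. Let $t\downarrow T$, then $\tau\downarrow0$, then $s\to\infty$. $\blacksquare$

The next lemma obtains almost the same conclusion from the final state of \eqref{bank} alone.

\emph{\textbf{Lemma 4.} Let the plant and the filter be as in Lemma 3, and let $\eps>0$. The following holds for all sufficiently large $k$. Take at most $q+1$ trajectories of the plant and the state equations of $(\Sigma_k)$. Let each run on its own finite interval from $(\xi,\eta)=0$, with $\|w_i\|\le1$ and final state $(\xi_i^*,\eta_i^*)$. Take $|F_i^*|\le1$ and $\theta_i^*\in\Theta$, and let $v_i^*$ be computed by \eqref{feat} from $\eta_i^*$ and $\theta_i^*$. If $|(\eta_i^*,v_i^*)-(\eta_1^*,v_1^*)|\le1/k$ for all $i$, then}
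\[
\bigcap_i\Ball\big(Z(\xi_i^*,F_i^*,\theta_i^*),\ \mu_0\|w_i\|+\eps\big)\ne\emptyset .
\]

\textbf{Proof:} Suppose there are counterexamples along a sequence $k\to\infty$. By repeating trajectories, we may assume that each has $q+1$ of them. We suppress the index $k$ and pass to subsequences freely. Shift all final times to $0$ and extend the trajectories by zero into the past. By \eqref{inc} and \eqref{feat}, the signals $x_i,y_i,\dot\xi_i,\rho_i,\dot\rho_i$ are bounded in $\mathcal L_2(-\infty,0)$ uniformly in $k$. So is the $j$th input $f_{i,j}$ of the $i$th bank, for each fixed $j$. Fix $T>0$, to be chosen at the end.

\emph{Step 1: The data have the same limiting distribution.} The $(j,l)$ entry of $\eta_i^*$ is
\[
\int_{-\infty}^0e^t\frac{(-t)^{l-1}}{(l-1)!}f_{i,j}(t)\,dt .
\]
These kernels span a dense subspace of $\mathcal L_2(-\infty,0)$, by completeness of the Laguerre functions. Hence $f_{i,j}-f_{1,j}\to0$ weakly for every $j$. The case $j=1$ gives $\rho_i-\rho_1\to0$ pointwise. By the Arzel\`a--Ascoli theorem, all $\rho_i$ converge uniformly on $[-T,0]$ to one continuous function $\rho\ge0$.

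Let $t_0$ be the largest zero of $\rho$ in $[-T,0]$, with $t_0=-T$ if there is none. Since $\rho_i(t_0)\ge e^{-T}\int_{-T}^{t_0}|y_i|\,dt$, we have $y_i\to0$ in measure on $[-T,t_0]$.

Consider the image of Lebesgue measure on $[-T,0]$ under $t\mapsto(t,y_i(t),\theta_i(t))$. These measures have bounded second moments in $y$, and $\Theta$ is compact. So they converge weakly to measures $\mathfrak m_i$, and integrals of continuous functions of linear growth converge too. Disintegrate $\mathfrak m_i=dt\,\mathfrak m_{i,t}$. By the weak convergence of $f_{i,j}-f_{1,j}$, for a.e.\ $t$ and every $j$ the number
\[
\int\Big|\big(y,\theta(\rho(t)\bar x_1),\dots,\theta(\rho(t)\bar x_{n_j})\big)-\rho(t)a_j\Big|\,d\mathfrak m_{i,t}(y,\theta)
\]
is independent of $i$.

For $t>t_0$ we have $\rho(t)>0$. By density of the rational vectors and Lemma 1(c), the law of $(y,\theta(\rho(t)\bar x_1),\dots,\theta(\rho(t)\bar x_m))$ under $\mathfrak m_{i,t}$ is then independent of $i$, for every $m$. Evaluations on a countable dense set generate the Borel sets of $\Theta$. Therefore the measures $\mathfrak m_i$ agree on $\{t>t_0\}$.

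\emph{Step 2: Rearranging time.} Let $\beta>0$. Split $(t_0,0]$ into finitely many intervals shorter than $\beta$. Consider the $(y,\theta)$ marginal of the common measure on $\{t>t_0\}$. Choose finitely many disjoint Borel sets $\mathcal C_l\subset\R^p\times\Theta$ of diameter less than $\beta$ that have null boundaries for this marginal and carry all but $\beta$ of its mass. For each interval $I$, the measure of
\[
\{t\in I:(y_i(t),\theta_i(t))\in\mathcal C_l\}
\]
has a limit independent of $i$. Let $\pi_i$ be a measure preserving bijection of $I$, up to null sets, that maps consecutive subintervals onto these sets in the order of $l$, and the last subinterval onto the remainder. Let $\pi_i(t)=t$ for $t\le t_0$.

For large $k$, the points $(y_i,\theta_i)(\pi_i(t))$ lie in a common cell for all $t\in(t_0,0]$ outside a set of measure at most $2\beta$. We now let $\beta\to0$ sufficiently slowly as $k\to\infty$. Note that $|\pi_i(t)-t|\le\beta$.

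Put $(\hat y,\tilde\theta_i)=(y_1,\theta_1)\circ\pi_1$ for $t>t_0$, and $(\hat y,\tilde\theta_i)=(0,\theta_i)$ for $t\le t_0$. Since $\|x_i\|$ is bounded,
\[
|y_i\circ\pi_i-\hat y|+\big|\tilde\theta_i(x_i\circ\pi_i)-(\theta_i\circ\pi_i)(x_i\circ\pi_i)\big|\longrightarrow0
\]
in measure on $[-T,0]$. Hence there are sets $\Omega\subset[-T,0]$, depending on $k$, with $\operatorname{meas}\Omega\to0$ and such that the convergence is uniform off $\Omega$ for all $i$.

Drive the plant with $\tilde\theta_i$, $\tilde F_i=F_i\circ\pi_i$, and the disturbance $\tilde w_i$ equal to $w_i\circ\pi_i$ off $\Omega$ and to zero on $\Omega$. Nothing changes before $-T$, and $\|\tilde w_i\|\le\|w_i\|$. We have $|\xi_i\circ\pi_i-\xi_i|\le c\sqrt\beta$. Thus \eqref{pt} gives, uniformly on $[-T,0]\setminus\Omega$,
\begin{equation}\label{off}
|\dot{\tilde\xi}_i-\dot\xi_i\circ\pi_i|+|\tilde y_i-\hat y|\le c|\tilde\xi_i-\xi_i|+o(1).
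\end{equation}
By the Cauchy--Schwarz inequality, the integrals of $|\dot{\tilde\xi}_i|$ and $|\dot\xi_i\circ\pi_i|$ over $\Omega$ tend to zero. Also
\[
\Big|\int_{-T}^t(\dot\xi_i\circ\pi_i-\dot\xi_i)\,dt'\Big|\le c\sqrt\beta,
\]
because each complete interval $I$ contributes zero. Gronwall's inequality now gives $\tilde\xi_i-\xi_i\to0$ uniformly on $[-T,0]$.

Let $y^\circ$ equal $\hat y$ off $\Omega$ and zero on $\Omega$. On $\Omega$ the outputs $\tilde y_i$ are uniformly bounded, because $\tilde w_i=0$ there. Together with \eqref{off}, this yields $\|\tilde y_i-y^\circ\|_{\mathcal L_2[-T,0]}\to0$.

\emph{Step 3: Discarding the distant past.} By \eqref{inc}, $\sum_i\|\tilde\xi_i\|^2\le c$ with $c$ independent of $T$ and $k$. So $\sum_i|\tilde\xi_i(\tau)|^2\le c/T$ for some $\tau\in[-T,0]$. Set $\tilde w_i$ and $y^\circ$ to zero before $\tau$. The resulting trajectories start from rest at $-T$. By \eqref{inc} on $[\tau,0]$, their final states are within $c/\sqrt T+o(1)$ of $\xi_i^*$, and their outputs are within the same $\mathcal L_2$ distance of $y^\circ$. After a time shift, Lemma 3 applies to them.

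If $\rho(0)>0$, the hypothesis on $v_i^*$ shows that the limits of the $\theta_i^*$ agree at all points $\rho(0)\bar x_j$, and so are equal. Replacing each $\theta_i^*$ by $\theta_1^*$ therefore changes the centers by $o(1)$. Apply Lemma 3 with $\theta^*=\theta_1^*$.

If $\rho(0)=0$, then $t_0=0$ and $y^\circ=0$. Apply Lemma 3 to the $i$th trajectory and the zero trajectory, with $\theta^*=\theta_i^*$. The ball of the zero trajectory is $\{0\}$, so the $i$th ball contains $0$, for every $i$.

In both cases, the balls with centers $Z(\xi_i^*,F_i^*,\theta_i^*)$ and radii $\mu_0\|w_i\|+c(1+K)/\sqrt T+o(1)$ have a common point. Choosing $T$ with $c(1+K)/\sqrt T<\eps/2$ gives a contradiction. $\blacksquare$

\section{$\mathcal L_2-\mathcal L_\infty$ Filter Synthesis}

We describe the instantaneous values of the plant and filter signals by quadratic constraints. Let $\omega=(x,w,\delta,\phi,\psi,\eta,v,f)$, where $\delta,\phi,\psi$ stand for $FNx,\Phi(x),\Psi(x)$. Define the linear functions of $\omega$
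\[
y=Cx+M_2\delta+\psi+Dw,\quad
\chi=\begin{bmatrix}U^Tx\\ \eta\end{bmatrix},\quad
G=\begin{bmatrix}\E_0(Ax+M_1\delta+\phi+Bw)\\ A_k\eta+B_kf\end{bmatrix}.
\]
Write $x^j=\rho\bar x_j$ and $v_j=(\phi^j,\psi^j)$ for $1\le j\le k$. Put $(x^0,\phi^0,\psi^0)=0$ and $(x^{k+1},\phi^{k+1},\psi^{k+1})=(x,\phi,\psi)$. Let $\K_k$ be the closed cone of all $\omega$ with
\begin{equation}\label{cone}
\begin{split}
&\E_\perp(Ax+M_1\delta+\phi+Bw)=0,\qquad|\delta|^2\le|Nx|^2,\\
&|\phi^i-\phi^j|^2\le\gamma_1^2|x^i-x^j|^2,\quad|\psi^i-\psi^j|^2\le\gamma_2^2|x^i-x^j|^2\quad(0\le i<j\le k+1),\\
&f_j\ge0,\qquad f_j^2=|(y,v_1,\dots,v_{n_j})-\rho a_j|^2\quad(1\le j\le k).
\end{split}
\end{equation}
By Lemma 1(a), $\K_k$ consists exactly of the values allowed by \eqref{alg} and \eqref{feat} for some $|F|\le1$ and $\theta\in\Theta$. For a scalar polynomial $P$, let
\[
V(\chi)=|\chi|^2P(\chi/|\chi|),\qquad V(0)=0.
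\]
This function is continuously differentiable, with $\nabla V(0)=0$.

\emph{\textbf{Theorem 1.} For the plant $(\Sigma_s)$ and any $\mu>0$, the following are equivalent.}

\emph{(i) The plant is robustly admissible, and some local filter attains a level smaller than $\mu$ in the sense of \eqref{level}.}

\emph{(ii) For some $k$ there are a scalar $\zeta<\mu^2$, polynomials $P$ and $R$, and a matrix $D_F$ satisfying \eqref{ft}, such that}
\begin{align}
\nabla V(\chi)^TG&<|w|^2&&\text{on }\K_k\setminus\{0\},\label{C1}\\
\begin{bmatrix}\zeta I&Hx-D_Fy-h(\eta,v)\\ \star&V(\chi)\end{bmatrix}&>0&&\text{on }(\K_k\setminus\{0\})\cap\{w=0\}.\label{C2}
\end{align}
\emph{In that case (ii) holds for all sufficiently large $k$. For any solution, $(\Sigma_k)$ is local and attains the level $\sqrt\zeta$. Its interconnection with the plant is globally exponentially stable when $w=0$, and every trajectory satisfies}
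\begin{equation}\label{bound}
\|e\|_\infty^2\le\zeta\big(V(\chi(0))+\|w\|^2\big).
\end{equation}

\textbf{Proof:} \emph{Sufficiency.} Assume (ii). If (A1) failed, $\K_k$ would contain a point with $x\ne0$, $\chi=0$ and $w=0$. This contradicts \eqref{C1}. So (A1) holds, and by Lemma 2(a) every $\chi$ occurs at a point of $\K_k$ with $w=0$. By \eqref{C2}, $\zeta>0$ and $V$ is positive definite.

By compactness and homogeneity, \eqref{C1} gives $\dot V\le|w|^2-\beta|\chi|^2$ along all trajectories, for some $\beta>0$. This proves uniform exponential stability, including (A2), and the bound $V(\chi(t))\le V(\chi(0))+\|w\|^2$. By Lemma 2(c), $e=Z(\xi,F,\theta)-h(\eta,v)$ does not depend on the current value of $w$. So \eqref{C2} gives $|e|^2\le\zeta V(\chi)$, and \eqref{bound} follows.

Since $h$ is Lipschitz, \eqref{bankinc} and \eqref{bound} give \eqref{level} with level $\sqrt\zeta$. Finally, a filter started at $\eta=0$ keeps $\eta=0$ and $v=0$ as long as $y=0$. So it is local.

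\emph{Necessity.} Assume (i), with level $\mu_0<\mu$, and keep the matrix $D_F$ of that filter. It satisfies \eqref{ft} by Lemma 3. Choose $\eps\in(0,1)$ and $\zeta_1$ such that, with $\mu_1=\mu_0+(2\mu_0+6)\sqrt\eps$,
\[
\zeta_0:=\frac{\mu_1^2}{1-\eps}<\zeta_1<\frac{\mu^2}{1+\eps}.
\]
Fix any $k$ for which Lemma 4 holds with this $\eps$.

\emph{Step 1: A storage function.} By Lemma 2(a), $G$ is a function $G(\chi,w,F,\theta)$ that is uniformly Lipschitz in $(\chi,w)$ and vanishes at $(\chi,w)=0$. Consider paths of finite duration of
\[
\dot\chi=G(\chi,w,F,\theta)+d,
\]
and give a path the cost $J=(\|w\|^2+\kappa\|d\|^2)^{1/2}$. The constant $\kappa\ge1$ is fixed in Step 2. By \eqref{bankinc} and \eqref{inc}, there is $c_0$, independent of $\kappa$, with two properties. Every path from the origin satisfies $\|\chi\|_\infty+\|\chi\|\le c_0J$. Deleting $d$ moves its endpoint by at most $c_0\|d\|$.

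Put $\alpha=\eps/c_0^2$. Taking infima over all paths from $0$ to $\chi$, define
\[
J_*(\chi)=\inf J,\qquad W(\chi)=\inf\big(J^2-\alpha\|\chi(\cdot)\|^2\big).
\]
Then
\begin{equation}\label{W}
W(\chi)\ge(1-\eps)J_*(\chi)^2\ge(1-\eps)|\chi|^2/c_0^2.
\end{equation}
By scaling, $J_*$ and $W$ are positively homogeneous of degrees one and two. Any two points of a bounded set can be joined along a segment at unit speed, with $w=0$ and bounded $d$. Appending such a segment to a path shows that $W$ is finite and locally Lipschitz. Appending a short piece with constant $(w,F,\theta)$ and $d=0$ shows that, wherever $W$ is differentiable,
\begin{equation}\label{dW}
\nabla W(\chi)^TG(\chi,w,F,\theta)\le|w|^2-\alpha|\chi|^2\quad\text{for all }w,F,\theta .
\end{equation}

\emph{Step 2: An estimate for each filter state.} Call $(\xi,F,\theta)$ \emph{compatible} with $\sigma=(\eta,v)$ if $\theta(\rho\bar x_j)=v_j$ for $j\le k$. We claim that for each $\sigma$ there is $\hat z_\sigma$ with
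\begin{equation}\label{center}
|Z(\xi,F,\theta)-\hat z_\sigma|\le\mu_1J_*(\xi,\eta)\quad\text{for all compatible }(\xi,F,\theta).
\end{equation}
By Lemma 1(b), it suffices to treat $q+1$ compatible triples. Write $z_i$ for their values of $Z$. It also suffices to prove the claim with arbitrary numbers $J_i>J_*(\xi_i,\eta)$ in place of $J_*$. Choose paths to $(\xi_i,\eta)$ of cost at most $J_i$, and label them so that $J_1$ is smallest.

Let $\mathcal I$ be a nonempty set of indices and $J_{\mathcal I}=\max_{i\in\mathcal I}J_i$. Scale the paths and triples in $\mathcal I$ by $1/J_{\mathcal I}$, and delete $d$. This changes the final values of $(\eta,v)$ and $Z$ by at most $c/\sqrt\kappa$, where $c$ depends only on the plant, $D_F$ and $k$. Fix $\kappa$ so that $c/\sqrt\kappa\le\min\{\eps,1/(2k)\}$. Applying Lemma 4 and scaling back gives
\begin{equation}\label{sub}
\bigcap_{i\in\mathcal I}\Ball(z_i,\ \mu_0J_i+2\eps J_{\mathcal I})\ne\emptyset .
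\end{equation}

Let $\hat z$ be a point of this intersection for $\mathcal I=\{i:J_i\le J_1/\sqrt\eps\}$. For $i\in\mathcal I$ we get $|z_i-\hat z|\le(\mu_0+2\sqrt\eps)J_i\le\mu_1J_i$. For $i\notin\mathcal I$ we have $J_1<\sqrt\eps J_i$, and \eqref{sub} for the pair $\{1,i\}$ gives
\begin{align*}
|z_i-\hat z|\le|z_i-z_1|+|z_1-\hat z|
&\le\mu_0(J_1+J_i)+4\eps J_i+(\mu_0+2\sqrt\eps)J_1\\
&\le(\mu_0+2\mu_0\sqrt\eps+6\eps)J_i\le\mu_1J_i .
\end{align*}
This proves \eqref{center}. Taking $\xi=0$ shows that $\hat z_0=0$. Together with scaling, this shows that $s\hat z_\sigma$ satisfies \eqref{center} at $s\sigma$ for every $s\ge0$.

\emph{Step 3: A continuous output map.} Let $|\sigma|=1$. We show that
\begin{equation}\label{near}
|Z(\xi,F,\theta)-\hat z_\sigma|^2<\zeta_1W(\xi,\eta')
\end{equation}
for all unit vectors $\sigma'=(\eta',v')$ near $\sigma$ and all triples compatible with $\sigma'$. Otherwise there are violating triples along a sequence $\sigma'\to\sigma$. Scale each by $1/|(\xi,\sigma')|$ and pass to a limit. We obtain $s\in[0,1]$ and a triple $(\xi,F,\theta)$ compatible with $s\sigma$ such that $|(\xi,s\sigma)|=1$ and
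\[
\zeta_1W(\xi,s\eta)\le|Z(\xi,F,\theta)-s\hat z_\sigma|^2\le\zeta_0W(\xi,s\eta).
\]
The second inequality follows from \eqref{W} and \eqref{center}. Hence $(\xi,s\eta)=0$. Compatibility then gives $sv=0$, a contradiction.

Inequality \eqref{near} is convex in $\hat z_\sigma$. A partition of unity on the sphere therefore combines finitely many of the $\hat z_\sigma$ into a continuous map $h_0$. Extend it homogeneously, with $h_0(0)=0$. Then
\begin{equation}\label{h0}
|Hx-D_Fy-h_0(\eta,v)|^2<\zeta_1W(\chi)\quad\text{on }\K_k\cap\{|\omega|=1,\ w=0\}.
\end{equation}
At points with $(\eta,v)=0$ this follows from \eqref{center} and $\hat z_0=0$, because $\chi\ne0$ on this set by (A1). The set is compact. So \eqref{h0} survives small uniform changes of $h_0$ and $W$ on their unit spheres.

\emph{Step 4: Polynomial approximation.} Let $W_1(\chi)=\int W(Q\chi)\varphi(Q)\,dQ$, where $\varphi$ is a smooth probability density on square matrices, supported near $I$. The function $W_1$ is homogeneous of degree two. It is smooth off the origin, since a change of variables moves a small linear change of $\chi$ onto $\varphi$. For $\chi\ne0$, the point $Q\chi$ has a density, so \eqref{dW} holds at $Q\chi$ for almost every $Q$. For $|\chi|=1$,
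\[
|QG(\chi,w,F,\theta)-G(Q\chi,w,F,\theta)|\le c|Q-I|(1+|w|).
\]
Hence, for any $\beta>0$, a sufficiently small support gives, on $|\chi|=1$,
\[
|W_1-W|\le\beta,\qquad\nabla W_1^TG\le|w|^2-\alpha+\beta(1+|w|).
\]
Approximate $W_1$ and its gradient near the sphere by a polynomial $P_1$. The function $W_2(\chi)=|\chi|^2P_1(\chi/|\chi|)$ then satisfies the same bounds with $2\beta$. For small $\beta$ we have $2\beta(1+|w|)<\alpha+\eps|w|^2$ for all $w$. Thus $V=W_2/(1+\eps)$ satisfies \eqref{C1} when $|\chi|=1$, and by scaling whenever $\chi\ne0$. If $\chi=0$ and $\omega\ne0$, then $w\ne0$ and \eqref{C1} is immediate.

Finally, approximate $h_0$ on the sphere by a polynomial $R$. For sufficiently good approximations, \eqref{h0} gives \eqref{C2} with $\zeta=(1+\eps)\zeta_1<\mu^2$. $\blacksquare$

\emph{\textbf{Remark 1.} The inequality $\Xi_2<0$ in \cite[Theorem 1]{Abb} has the diagonal block $-\E^TP_1$. As printed, it is therefore infeasible when $\E$ is singular. Our comparison does not rely on this. Filters of the form \eqref{old} are local. So for a robustly admissible plant satisfying \eqref{rank}, their true worst-case gain is at least $\mu^*$, however they are designed.}

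\emph{\textbf{Remark 2.} Positivity of $\gamma_1,\gamma_2$ serves only to obtain the explicit form \eqref{ft}. If zero values are allowed, the proofs are unchanged once \eqref{ft} is replaced by the linear equations $L\equiv0$ for $D_F$, with $L$ as in \eqref{L}. For $\gamma_1=\gamma_2=0$, every causal filter is local. Thus, for robustly admissible uncertain linear plants satisfying \eqref{rank}, the theorem gives the optimum over all causal filters.}

\section{Converting the Conditions into Strict LMIs}

Conditions \eqref{C1} and \eqref{C2} are affine in $(\zeta,P,R,D_F)$, but they are imposed at infinitely many points. To make them finite, introduce the variables $\varpi=(\omega,s,\vartheta,s',\vartheta',\lambda,\lambda_0)$, with $\lambda\in\R^q$ and $\lambda_0\in\R$. Let $\mathcal S_1$ be defined by \eqref{cone} and
\[
s,s'\ge0,\quad\chi=s\vartheta,\quad(\eta,v)=s'\vartheta',\quad|\omega|^2=|\vartheta|^2=|\vartheta'|^2=|\lambda|^2+\lambda_0^2=1,
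\]
and let $\mathcal S_2=\mathcal S_1\cap\{w=0\}$. Write $\mathcal S_i=\{\varpi:g_{ij}(\varpi)\ge0\text{ for all }j\}$, counting each equation as two inequalities and including the redundant constraint $1-|\varpi|^2/6\ge0$. All $g_{ij}$ have degree at most two. Define
\begin{align*}
\Pi_1&=|w|^2-s\big[2P(\vartheta)\vartheta+(I-\vartheta\vartheta^T)\nabla P(\vartheta)\big]^TG,\\
\Pi_2&=\zeta|\lambda|^2+2\lambda_0\lambda^T\big(Hx-D_Fy-s'R(\vartheta')\big)+\lambda_0^2s^2P(\vartheta).
\end{align*}
Conditions \eqref{C1} and \eqref{C2} say exactly that $\Pi_i>0$ on $\mathcal S_i$ for $i=1,2$.

Let $\ell\ge2$, and let $m_\ell$ be the vector of monomials in $\varpi$ of degree at most $\ell$. Fix a linear map $\Gamma$ that assigns to each polynomial $g$ of degree at most $2\ell$ a symmetric matrix with $m_\ell^T\Gamma(g)m_\ell=g$. Let $\mathcal Y$ be the subspace of symmetric matrices $Y$ with $m_\ell^TYm_\ell\equiv0$. The solutions $D_F$ of \eqref{ft}, if there are any, also form a subspace. We parametrize both subspaces by bases, so no equality constraints remain.

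\emph{\textbf{Corollary 1.} Let $\zeta_{k,\ell}$ be the infimum of $\zeta$ subject to the strict LMIs}
\begin{equation}\label{LMI}
\Xi_i=\Gamma\Big(\Pi_i-\sum_jg_{ij}\,m_{\ell-1}^TX_{ij}m_{\ell-1}\Big)+Y_i>0,\qquad X_{ij}>0,\qquad i=1,2.
\end{equation}
\emph{The variables are $\zeta$, the symmetric matrices $X_{ij}$, the matrices $Y_i\in\mathcal Y$, a matrix $D_F$ as in \eqref{ft}, and polynomials $P,R$ of degree at most $2\ell-4$. Every solution gives a filter $(\Sigma_k)$ with the properties in Theorem 1. Statement (i) of Theorem 1 holds if and only if $\zeta_{k,\ell}<\mu^2$ for some $k,\ell$. For a robustly admissible plant, with $\inf\emptyset=\infty$,}
\[
\lim_{k\to\infty}\ \inf_\ell\zeta_{k,\ell}=(\mu^*)^2 .
\]

\textbf{Proof:} If \eqref{LMI} holds, then $\Pi_i\ge m_\ell^T\Xi_im_\ell>0$ on $\mathcal S_i$, so Theorem 1 applies. In particular $\zeta_{k,\ell}\ge(\mu^*)^2$.

Conversely, assume (i), and take a solution of (ii) for any sufficiently large $k$. By compactness, $\Pi_i>\beta$ on $\mathcal S_i$ for some $\beta>0$. Represent $\Pi_i-\beta$ as in Lemma 1(d), and choose $\ell$ large enough for all degrees involved. With $\tau=|\varpi|^2/6$, add the identity
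\[
\beta=\frac{\beta}{\ell+1}\Big[\sum_{j=0}^{\ell}\tau^j+(1-\tau)\sum_{j=0}^{\ell-1}(\ell-j)\tau^j\Big].
\]
The first sum has a positive definite diagonal Gram matrix in $m_\ell$, and the second is a sum of squares. We obtain $\Xi_i>0$ with $X_{ij}\ge0$. Adding a small multiple of $I$ to each $X_{ij}$ gives \eqref{LMI}. (A related use of the ball constraint appears in \cite{JH}.) The limit follows because every $\mu>\mu^*$ satisfies (i). $\blacksquare$

\emph{\textbf{Remark 3.} We prove no bound on the $k$ and $\ell$ needed for a given accuracy, and the LMIs grow quickly with both. The value $\mu^*$ refers to the whole Lipschitz class, so a filter tailored to one pair $\Phi,\Psi$ may do better on that pair. A filter that stores $u$ and later returns to past models need not be local, and we claim no optimality against such filters.}

\section{Example}

We compare the filter structures on a family for which both bounds can be proved by hand. Let $0<\eps\le1/2$ and $\gamma_1=\gamma_2=\eps^{5/2}/10$, and consider
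\begin{align*}
\begin{bmatrix}\dot x_1\\ \dot x_2\\ \dot x_3\\ 0\end{bmatrix}
&=\begin{bmatrix}-1&-\eps^{-2}&0&0\\ \eps^{-2}&-1&0&0\\ 0&0&-1&0\\ 2F(t)&0&1&-1\end{bmatrix}x+\Phi(x,u)+\begin{bmatrix}w_1\\ w_2\\ w_3\\ 0\end{bmatrix},\\
y&=\begin{bmatrix}x_4\\ x_1\end{bmatrix}+\Psi(x,u)+\eps^{5/2}\begin{bmatrix}w_4\\ w_5\end{bmatrix},\qquad z=x_3 .
\end{align*}
The first sensor reads the slow state $x_3$, corrupted by an unknown multiple of a fast oscillation. The nominal system is regular and observable, and \eqref{rank} holds.

Here $|S+1|\le\gamma_1<1$, so (A1) holds. With $\xi=(x_1,x_2,x_3)$, the constraint gives $|x|\le\sqrt6|\xi|+\gamma_1|x|$, and hence $|x|\le3|\xi|$. Therefore
\[
\tfrac12\tfrac{d}{dt}|\xi|^2\le-0.7|\xi|^2+|\xi||w| .
\]
So the plant is robustly admissible, and $\|x\|\le5\|w\|$ from rest.

\emph{\textbf{Proposition 1.} For this plant, every filter that is linear in $y$ when $\Phi=\Psi=0$ has worst-case energy-to-peak gain at least $1/2$. In contrast, $\mu^*\le26\eps$, so the LMIs \eqref{LMI} certify a gain below $27\eps$ for some $k,\ell$.}

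\textbf{Proof:} For the lower bound, take $\theta=0$. Let $\dot a=-a+g$ with $a(0)=0$ and $g\in\mathcal L_2$ real. For $j=0,1,2,3$ put $\alpha_j(t)=\eps^{-2}t+j\pi/2$, and choose
\[
w_1+\mathrm iw_2=g\,e^{\mathrm i\alpha_j},\qquad w_3=g,\qquad w_4=w_5=0,\qquad F=-\cos\alpha_j .
\]
Then $z=a$, $y=(-a\cos2\alpha_j,\ a\cos\alpha_j)$ and $\|w\|=\sqrt2\|g\|$. The four measurements sum to zero. By linearity, the four errors have mean $a$. Since $\sup_g\|a\|_\infty/\|g\|=1/\sqrt2$, the gain is at least $1/2$.

For the upper bound, extend all signals by zero to negative times. At time $t$, let $I$ be the leftmost interval of length $\eps^3$ in $[t-4\eps^2,t]$ that minimizes the mean of $|y_2|$. Let $z_F(t)$ be the mean of $y_1$ over $I$. This filter is causal and ignores $\theta$, so it is local.

First let $\theta=0$ and $\|w\|=1$. The signals $x_3$ and $a(s)=e^{-\mathrm is/\eps^2}(x_1+\mathrm ix_2)(s)$ are outputs of the unit first-order lag, with inputs of norm at most one. So $|a|\le1$, $\|\dot a\|\le1$ and $\|\dot x_3\|\le1$. Both signals therefore vary by at most $2\eps$ on the window.

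The function $s\mapsto\operatorname{Re}(e^{\mathrm is/\eps^2}a(t))$ has a zero $s_0\in[t-\pi\eps^2,t]$. The interval $[s_0-\eps^3,s_0]$ lies in the window, and $|x_1|\le\eps+2\eps$ on it. On any interval of length $\eps^3$, the mean of $\eps^{5/2}|w|$ is at most $\eps$. By the choice of $I$, the mean of $|x_1|$ over $I$ is then at most $5\eps$. Consequently
\[
|e(t)|\le2\eps+2\cdot5\eps+\eps=13\eps .
\]
By homogeneity, $\|e\|_\infty\le13\eps\|w\|$ whenever $\theta=0$.

For general $\theta$, the same $y$ and $z$ are produced by the plant with $\theta=0$ and the disturbance
\[
w'=w+\big(\Phi_1,\ \Phi_2,\ \Phi_3,\ \eps^{-5/2}(\Phi_4+\Psi_1),\ \eps^{-5/2}\Psi_2\big).
\]
Since $\|w'-w\|\le\|x\|/5\le\|w\|$, the gain is at most $26\eps$. Noise tolerance follows from \eqref{rank}, and Corollary 1 completes the proof. $\blacksquare$

The lower bound applies to \eqref{old}, to Luenberger-type observers, and to linear filters of any order, time-varying or not. The ratio of their gain to the certified gain exceeds $1/(54\eps)$, which is unbounded on plants with four states.

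\section{Conclusion}

For robustly admissible descriptor systems with globally Lipschitz nonlinearities and norm-bounded time-varying uncertainty, the best energy-to-peak gain over local, noise-tolerant causal filters is the limit of a hierarchy of strict LMIs. Each feasible member gives an explicit finite-dimensional filter and a certificate of exponential stability. The improvement over linear and observer-type structures can be arbitrarily large. Bounds on the filter order and on the polynomial degree remain to be found.

\end{document}
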